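# Distribution-Free Inference for Regression with Unknown Support via Data-Dependent Collision Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how short a distribution-free confidence interval for a regression function can be when the support of the features is unknown. For $n$ samples and effective support size $M$, Lee and Barber (2021) proved a lower bound of order $\min\{1,M^{1/4}/n^{1/2}\}$. They matched it using a correct list of the support points, so that the length vanishes when $M\ll n^2$. We show that without the list the threshold is $n\ln n$. The minimax length has order $M^{1/4}/n^{1/2}$ for $M\le n$, order $M^{1/2}/n^{3/4}$ for $n\le M\le cn\ln n$, and order one for $M\ge Cn\ln n$. One interval, computed from the cells that the sample occupies, attains all three rates. It is also optimal for each individual collection of feature probabilities, up to constant factors in length and sample size and an arbitrarily small change of level. For nearly uniform features, the threshold is one of $n^{3/2},n^{5/4},n^{7/6},\dots$, and which one applies depends on the confidence level.

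## 1 Introduction

Distribution-free inference attaches guarantees to a trained predictor without modelling the data (Vovk et al., 2005; Angelopoulos et al., 2024). Conformal prediction does this for the next response $Y$. It is harder to cover the regression function $\mu(x)=\mathbb E[Y\mid X=x]$, because the error of the predictor must then be separated from the noise.

**Definition 1.** A possibly randomized method $\widehat C$ is *valid at level $\alpha$* if, for every distribution $P$ on $\mathbb R^d\times[0,1]$,
$$\mathbb P\big(\mu(X)\in\widehat C(X)\big)\ge1-\alpha .$$
Here $\widehat C$ is computed from an iid sample from $P$, and $X$ is an independent test feature.

For nonatomic features and noisy responses, no valid method has vanishing length (Barber, 2020). Related obstructions hold for calibration and conditional medians (Gupta et al., 2020; Medarametla and Candès, 2021). Repeated responses at the same feature value remove the obstruction (Johnson et al., 2024), and discrete features produce such repetitions by chance.

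Lee and Barber (2021) quantified this effect through the effective support size $M$. They proved a lower bound of order $\min\{1,M^{1/4}/n^{1/2}\}$. They also constructed a valid interval that takes a predictor and a hypothesized ordered support as inputs. It matches the lower bound when both inputs are accurate and the features are nearly uniform.

The hypothesized support is a strong input. If the features are uniform on $M\gg n$ points, a sample reveals only a vanishing fraction of them. This leaves open whether the rate can be attained from the data alone, and what the optimal length is if it cannot.

We settle both questions, starting from an idea that Kawaguchi et al. (2022) used for generalization bounds. They replace the number of cells of a partition by the number that the sample occupies. They control the remaining cells together, by lower bounding the mass of the occupied ones. We likewise pay only for cells in which a repetition occurs, and we control the cells that are too light to examine by lower bounding the mass of the others. Our contributions are as follows.

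1. In Section 3.1, we construct a valid interval that needs no information about the support.
2. In Section 3.2, we determine the minimax length and show that this interval attains it. We also prove that it competes with any method that knows the feature probabilities but not their locations.
3. In Section 4, we locate the threshold for nearly uniform features. Even for exactly uniform features it is $n^{3/2}$ rather than $n^2$.

## 2 Preliminaries

### 2.1 Notation

We write $|C|$ for the Lebesgue measure of $C\subseteq\mathbb R$ and $\#A$ for the size of a finite set. Let $p(x)=P_X(\{x\})$. The effective support size is
$$M_s(P)=\min\{\#A:P_X(A)\ge1-s\},$$
which is infinite if no finite set qualifies. A predictor $f:\mathbb R^d\to[0,1]$ is fixed independently of the sample. We set $\Delta=\mu-f$ and $\mathrm{err}^2=\mathbb E\Delta(X)^2$. Constants $c,C$ may change between lines. They never depend on $n$, $M$, $d$ or $P$, except on the fixed shape in Section 4.

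### 2.2 Problem Setting and Background

Validity is required for all $P$. Following Lee and Barber, we assess optimal length where the predictor is correct and the responses are noisy. Fix a *response law* $\mathsf R(dy\mid x)$ with mean $f(x)$ and variance $\sigma(x)^2\ge\sigma^2>0$ for all $x$. Let $[P]$ be the set of distributions that have response law $\mathsf R$ and the same multiset of atom masses as $P_X$.

**Proposition 1** (Lee and Barber, 2021). *Let $s>\alpha$. If $P$ has response law $\mathsf R$, every method valid at level $\alpha$ satisfies*
$$\mathbb E|\widehat C(X)|\ge c\min\{1,M_s(P)^{1/4}n^{-1/2}\},$$
*where $c>0$ depends on $s$, $\alpha$ and $\sigma$.*

Our lower bounds use the following Poisson approximation. The countable case follows from the finite case by taking limits.

**Proposition 2** (Roos, 1999). *Consider independent trials, where trial $x$ falls in category $j$ with probability $r_{xj}$ and may fall in no category. Let $\Lambda_j=\sum_xr_{xj}$, with $\sum_j\Lambda_j<\infty$. The total variation distance between the category counts and independent $\mathrm{Poi}(\Lambda_j)$ variables is at most an absolute constant times $\sum_j\sum_xr_{xj}^2/\Lambda_j$.*

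## 3 Main Theorems

All proofs are given in the appendices.

### 3.1 A Data-Dependent Interval

Fix $0<\alpha_0<\alpha<1$ and set
$$\gamma=\frac{\alpha-\alpha_0}6,\qquad b=\alpha_0+3\gamma,\qquad t_0=\sqrt{7/\gamma},\qquad m=\frac n2 .$$
Draw $N\sim\mathrm{Poi}(m)$. If $N>n$ or $m<(16t_0/\gamma)^2$, return $[0,1]$. Otherwise use the first $N$ observations. Let $N_x$ be the number of them with feature $x$, and let $F_j=\#\{x:N_x=j\}$ for $j\ge1$.

**The mass of light cells.** Put $\lambda(x)=mp(x)$, and let $\nu$ be the law of $\lambda(X)$. The nonatomic part of $P_X$ gives $\nu$ an atom at zero. We have
$$\mathbb EF_j=\Phi_j(\nu):=m\int e^{-\lambda}\frac{\lambda^{j-1}}{j!}\,\nu(d\lambda).$$
For nonnegative sequences, define the distance $\rho(u,v)^2=\sum_{j\ge1}2^{-j}(\sqrt{u_j}-\sqrt{v_j})^2$. Let
$$\tau(u,t)=\max\big\{\tau\in[0,\gamma]:\ \nu'([\tau,\infty))\ge1-b\ \text{ whenever }\rho(u,\Phi(\nu'))\le t\big\},$$
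where $\nu'$ ranges over probability measures on $[0,\infty)$. The maximum is attained by left continuity. Set $\hat\tau=\tau(F,t_0)$. Every distribution compatible with the observed counts puts mass at least $1-b$ on atoms of probability at least $\hat\tau/m$.

**The error on occupied cells.** Let $\mathcal T=\{x:N_x\ge2\}$ and $\mathcal T_2=\{x:N_x=2\}$. Let $\mathcal S$ be a smallest subset of $\mathcal T$ that contains the features of all but at most $bm$ observations. Ties are broken using the features only. For $A\subseteq\mathcal T$, define
$$U(A)=\sum_{x\in A}\frac1{N_x-1}\sum_{i\ne i':\,X_i=X_{i'}=x}(Y_i-f(x))(Y_{i'}-f(x)),$$
$$\overline D(A)=2\max\{U(A),0\}+t_0\sqrt{\#A}+t_0^2 .$$
The two candidate radii are given by
$$w_1^2=\frac{\overline D(\mathcal S)}{\gamma m},\qquad w_2^2=\frac{2\overline D(\mathcal T)}{\gamma m}+\frac{12\overline D(\mathcal T_2)}{\gamma m\hat\tau}.$$
We take $w_1=\infty$ if $\mathcal S$ does not exist and $w_2=\infty$ if $\hat\tau=0$. With $w=\min\{w_1,w_2\}$, the interval is
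$$\widehat C(x)=[f(x)-w,\,f(x)+w]\cap[0,1].\tag{1}$$

**Theorem 1.** *For every $P$ and $f$, with probability at least $1-\gamma$,*
$$P_X\{x:\mu(x)\notin\widehat C(x)\}\le\alpha-\gamma .$$
*In particular, (1) is valid at level $\alpha$.*

### 3.2 Optimal Length

Let $L(n,M)=\inf_{\widetilde C}\sup_P\mathbb E|\widetilde C(X)|$. The infimum is over methods that use $n$ samples and are valid at level $\alpha$. The supremum is over $P$ with response law $\mathsf R$ and $M_{\alpha_0}(P)\le M$. The methods may depend on $M$ and $\mathsf R$.

**Theorem 2.** *There are $c_0,C_0>0$ such that, for all sufficiently large $n$,*
$$L(n,M)\asymp\begin{cases}M^{1/4}n^{-1/2}&\text{if }1\le M\le n,\\ M^{1/2}n^{-3/4}&\text{if }n\le M\le c_0n\ln n,\\ 1&\text{if }M\ge C_0n\ln n.\end{cases}$$
*All constants depend only on $\alpha,\alpha_0,\sigma$. The lower bounds hold already for features with at most $M$ possible values. The interval (1) attains the upper bounds. Moreover, for any responses and any $f$, if $M_{\alpha_0}(P)\le M\le c_0n\ln n$, then*
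$$\mathbb E|\widehat C(X)|\le C\Big(\mathrm{err}\sqrt{1+M/n}+M^{1/4}n^{-1/2}+M^{1/2}n^{-3/4}\Big).\tag{2}$$

Thus the rate of Proposition 1 needs neither a support list nor near-uniformity when $M\le n$. Beyond that point the missing list has a cost. As $M$ crosses a constant-factor window around $n\ln n$, the optimal length jumps from order $n^{-1/4}\sqrt{\ln n}$ to order one.

Particular distributions can be much easier than the worst case. For $t\ge t_0$, put $\tau_t=\tau(\Phi(\nu),2t)$ and
$$r_t(P)=\min\left\{1,\ \frac{M_{\alpha_0}(P)^{1/4}}{m^{1/2}}+\mathbf 1\{\tau_t<\gamma\}\left(\frac{1+\sqrt{\Phi_2(\nu)}}{m\tau_t}\right)^{1/2}\right\}.$$
This quantity depends only on the multiset of atom masses. It gives the optimal length for that multiset.

**Theorem 3.** *Fix $0<\alpha'<\alpha_0$ and $\beta\in(0,1)$, and let $t=\max\{t_0,\sqrt{2/\beta}\}$. There are $c,C,n_0$, depending only on $\alpha,\alpha_0,\alpha',\beta,\sigma$, such that the following hold for every $n\ge n_0$ and every $P$.*

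*(a) Under every member of $[P]$, the interval (1) satisfies $\mathbb P\big(|\widehat C(X)|>Cr_t(P)\big)\le\beta$.*

*(b) If $\widetilde C$ uses at most $cn$ samples and is valid at level $\alpha'$, then under some member of $[P]$,*
$$\mathbb P\big(|\widetilde C(X)|\ge c\,r_t(P)\big)\ge(\alpha_0-\alpha')^2/4 .$$

The competitor in (b) may be designed for $[P]$. Both $\alpha'$ and $\alpha_0$ may be arbitrarily close to $\alpha$, and no logarithmic factor is lost.

### 3.3 Discussion

#### 3.3.1 Proof Ideas and Challenges

The product of two residuals at the same feature has mean $\Delta(x)^2$. Collisions therefore measure the error of $f$, but only where collisions can occur.

When $M\ll n$, repeated values contain most of the sample. Their empirical mass bounds the mass left over, and the noise is governed by $\sqrt{\#\mathcal S}$. This is the argument of Kawaguchi et al., and it gives $w_1$.

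When $M\gg n$, the occupied cells have almost no mass. We instead lower bound the mass of all cells, seen or unseen, that are heavy enough to be represented by the collisions. This gives $\hat\tau$ and $w_2$.

The main difficulty is to show that $\hat\tau$ is not too cautious. The distance $\rho$ discounts large counts, so two distributions that are close in $\rho$ may still be easy to distinguish. Given $\nu$ and a nearby $\nu'$, we therefore use the hybrid $\nu+e^{-(1-\epsilon)\lambda}(\nu'-\nu)$. It resembles $\nu'$ on light atoms and $\nu$ on heavy ones. At sample size $\epsilon m$, its $j$th expected count differs from that of $\nu$ by exactly $\epsilon^j(\Phi_j(\nu')-\Phi_j(\nu))$. These powers of $\epsilon$ absorb the discounting.

#### 3.3.2 Earlier Techniques

The use of residual products and the random perturbation in Lemma 3 follow Lee and Barber, who draw on distribution testing (Chan et al., 2014). Optimizing over distributions compatible with observed counts goes back to Efron and Thisted (1976). The scale $n\ln n$ is familiar from estimation of the unseen (Valiant and Valiant, 2011; Orlitsky et al., 2016). Our Chebyshev moment matching follows Wu and Yang (2019). Valiant (2011) used Proposition 2 for testing lower bounds, including constructions that hide light atoms among heavier ones. Triple collisions were used to test uniformity on an unknown support by Batu and Canonne (2017).

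## 4 Examples

Consider distributions $P_n$ with response law $\mathsf R$, and numbers $M=M_n$ with $M/n\to\infty$. Suppose that $V_n=Mp(X)$ stays in a fixed compact subset of $(0,\infty)$ and converges in law to $V$. Then $P_n$ has $\Theta(M)$ atoms of comparable mass. Define
$$\Gamma_k=\min\{\mathbb E\,q(V)^2:\ q\text{ a polynomial of degree at most }k,\ q(0)=1\}.$$
This is the Christoffel function of $V$ at zero. It decreases from $\Gamma_0=1$ to zero.

**Theorem 4.** *Suppose that $\Gamma_k<\alpha<\Gamma_{k-1}$.*

*(a) If $M=o(n^{1+1/(2k)})$, then (1), with any $\alpha_0\in(\Gamma_k,\alpha)$, has length $O_{\mathbb P}(M^{1/4}n^{-1/2})$.*

*(b) If $M/n^{1+1/(2k)}\to\infty$, every sequence of methods valid at level $\alpha$ satisfies $\liminf_n\sup_{P\in[P_n]}\mathbb E|\widetilde C(X)|>0$.*

**Example 1 (Uniform features).** Here $V=1$ and $\Gamma_1=0$, so the threshold is $n^{3/2}$ at every level. Without triple collisions, a uniform law cannot be told apart from a mixture of a nonatomic law and a uniform law on fewer points. Pair collisions say nothing about the error on the nonatomic part.

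**Example 2 (Probabilities within a factor of two).** Let $V$ be uniform on $[1,2]$. Expanding in Legendre polynomials gives $\Gamma_1=1/(1+3\cdot3^2)=1/28$ and $\Gamma_2=1/(28+5\cdot13^2)=1/873$. The threshold is $n^{3/2}$ for 95% intervals and $n^{5/4}$ for 99% intervals.

## 5 Conclusion

When the support is unknown, the worst-case threshold for informative distribution-free inference on a regression function is $n\ln n$. Below this threshold, and for favorable distributions well above it, the occupied cells contain enough information to build an interval of optimal length.

Our optimality statements concern a correct predictor and noise bounded away from zero. We do not claim that the dependence on $\mathrm{err}$ or $\sigma$ is optimal. Theorem 3 compares with a method that has a constant fraction of the sample and a slightly stricter level. The constants are large, and we have not studied how to solve the convex programs defining $\hat\tau$ efficiently.

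## A Proof of Theorem 1

Extend the data to an infinite iid sequence, so that all statistics are defined also when $N>n$. The counts of the atoms are independent Poisson variables. The nonatomic part contributes an independent Poisson number of singletons.

**Lemma 1.** *(i) We have $\mathbb E\rho(F,\Phi(\nu))^2\le1$.*

*(ii) Let $A\subseteq\mathcal T$ be determined by the features, and let $D(A)=\sum_{x\in A}N_x\Delta(x)^2$. Conditionally on the features, $D(A)\le\overline D(A)$ with probability at least $1-t_0^{-2}$, and $\mathbb E\overline D(A)\le C(D(A)+\sqrt{\#A}+1)$.*

*Proof.* (i) Independence gives $\operatorname{Var}F_j\le\Phi_j$. Hence $\mathbb E(\sqrt{F_j}-\sqrt{\Phi_j})^2\le1$ for each $j$.

(ii) At a fixed $x$, write the residuals as $\Delta+e_i$. The $e_i$ are independent and centered, with variance $v\le1/4$. The contribution of $x$ to $U$ is
$$N_x\Delta^2+2\Delta\sum_ie_i+\frac1{N_x-1}\sum_{i\ne i'}e_ie_{i'} .$$
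Its variance is $4N_x\Delta^2v+2N_xv^2/(N_x-1)\le N_x\Delta^2+1/4$. Thus $U(A)$ has mean $D(A)$ and variance at most $D(A)+\#A/4$, which gives the bound on $\mathbb E\overline D(A)$. By Chebyshev's inequality, with probability at least $1-t_0^{-2}$,
$$D\le U+t_0\sqrt{D+\#A/4}\le U+\tfrac12\big(D+t_0^2+t_0\sqrt{\#A}\big).$$
Rearranging gives $D\le\overline D$. ∎

*Proof of Theorem 1.* Let $a=\alpha-\gamma=b+2\gamma$. Let $w_*\in[0,1]$ be the smallest number with $\mathbb P(|\Delta(X)|>w_*)\le a$. The fixed set $B=\{|\Delta|\ge w_*\}$ has mass at least $a$. It suffices to prove that $w\ge w_*$ with probability at least $1-\gamma$ when $m\ge(16t_0/\gamma)^2$.

Let $N_B$ count the observations in $B$, and let $G$ count those in $B\cap\mathcal T$. Put $G_2=\#(B\cap\mathcal T_2)$. Then
$$\mathbb EG=m\,\mathbb E[(1-e^{-\lambda})\mathbf 1_B],\qquad\mathbb EG_2=\tfrac m2\,\mathbb E[\lambda e^{-\lambda}\mathbf 1_B].$$
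We have $\operatorname{Var}N_B\le m$ and $\operatorname{Var}G_2\le\mathbb EG_2$. Also $\operatorname{Var}G\le4m$, since $G$ is $N_B$ minus the number of singletons in $B$. Each of the following seven events therefore fails with probability at most $t_0^{-2}=\gamma/7$:
$$\rho(F,\Phi(\nu))\le t_0,\quad N_B\ge am-t_0\sqrt m,\quad G\ge\mathbb EG-2t_0\sqrt m,\quad\mathbb EG_2\le2G_2+t_0^2,$$
and $D(A)\le\overline D(A)$ for $A=\mathcal T$, $\mathcal T_2$ and, when it exists, $\mathcal S$. Assume that all of them hold.

If $\mathcal S$ exists, at least $N_B-bm\ge\gamma m$ observations lie in $B\cap\mathcal S$. Hence $\gamma mw_*^2\le D(\mathcal S)$, and $w_1\ge w_*$.

The first event gives $\nu([\hat\tau,\infty))\ge1-b$. So $B\cap\{\lambda\ge\hat\tau\}$ has mass at least $2\gamma$, and one of two cases occurs.

- The set $B\cap\{\lambda>1\}$ has mass at least $\gamma$. Then $G\ge(1-e^{-1}-\frac18)\gamma m\ge\gamma m/2$, so $w_*^2\le2D(\mathcal T)/(\gamma m)$.
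- The set $B\cap\{\hat\tau\le\lambda\le1\}$ has mass at least $\gamma$. Then $\mathbb EG_2\ge\gamma m\hat\tau/6$, while $w_*^2\,\mathbb EG_2\le D(\mathcal T_2)+t_0^2\le2\overline D(\mathcal T_2)$.

In both cases $w_2\ge w_*$. ∎

## B Upper Bounds on the Length

**Lemma 2.** *(i) If $M_{\alpha_0}(P)\le M\le\gamma m$, then $\mathbb E|\widehat C(X)|\le C(\mathrm{err}+M^{1/4}m^{-1/2})$.*

*(ii) For every $P$ and $t\ge t_0$, there is an event $\mathcal E$ of probability at least $1-t^{-2}$ such that*
$$\mathbb E\big[|\widehat C(X)|\mathbf 1_{\mathcal E}\big]\le C\left(\mathrm{err}+m^{-1/4}+\Big(\frac{1+\sqrt{\Phi_2(\nu)}+m\,\mathbb E[\lambda e^{-\lambda}\Delta^2]}{m\tau_t}\Big)^{1/2}\right).$$
*The constant does not depend on $t$.*

*Proof.* The event $N>n$ has probability at most $1/m$, and small $m$ is absorbed into $C$.

(i) Take a set $A_0$ of at most $M$ points with mass at least $1-\alpha_0$. Except with probability $1/(\gamma^2m)$, at most $(\alpha_0+\gamma)m$ observations lie outside $A_0$. At most $M\le\gamma m$ observations are singletons in $A_0$. Hence $A_0\cap\mathcal T$ is a candidate for $\mathcal S$, and $\#\mathcal S\le M$. Also $D(\mathcal S)\le\sum_{i\le N}\Delta(X_i)^2$, which has mean $m\,\mathrm{err}^2$. Apply Lemma 1(ii) and Jensen's inequality to $w_1$.

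(ii) Let $\mathcal E=\{\rho(F,\Phi(\nu))\le t\}$. On $\mathcal E$, the triangle inequality gives $\hat\tau\ge\tau_t$. Apply Lemma 1(ii) and Jensen's inequality to $w_2$, using
$$\mathbb E\#\mathcal T\le m,\quad\mathbb ED(\mathcal T)\le m\,\mathrm{err}^2,\quad\mathbb E\#\mathcal T_2=\Phi_2,\quad\mathbb ED(\mathcal T_2)=m\,\mathbb E[\lambda e^{-\lambda}\Delta^2].\qquad∎$$

## C Lower Bounds on the Length

Let $g(x,y)=(y-f(x))/\sigma(x)$. For $0<\eta\le\sigma$ and $\xi\in[-1,1]$, the *perturbed law* $(1+\eta\xi g)\mathsf R$ is a response law with mean $f(x)+\eta\xi\sigma(x)$. If $\xi$ is uniform on $[-1,1]$, a set of measure $\ell$ chosen independently of $\xi$ contains this mean with probability at most $\ell/(2\eta\sigma)$.

### C.1 Known Feature Distribution

We need Proposition 1 in the form of a probability bound.

**Lemma 3.** *Let $\widetilde C$ use at most $n$ samples and be valid at level $\alpha'$. Let $P$ have response law $\mathsf R$ and $M_{\alpha'+\kappa}(P)\ge M$, where $\kappa>0$ and $M$ is a positive integer. Then, for some $c=c(\kappa,\sigma)>0$,*
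$$\mathbb P\big(|\widetilde C(X)|\ge c\min\{1,M^{1/4}n^{-1/2}\}\big)\ge\kappa/2 .$$

*Proof.* Remove the $M-1$ heaviest atoms, or all atoms if there are fewer. The remaining set $H$ has mass greater than $\alpha'+\kappa$. Partition it into countably many cells of masses $q_i\le1/M$. On cell $i$, perturb the response law with an independent uniform $\xi_i$.

Fix $x$ in cell $i_0$ and condition on $\xi_{i_0}$. Let $\xi'$ agree with $\xi$ at $i_0$ and be an independent copy elsewhere. For $k\le n$ samples, the divergence of the resulting mixture from $P^k$ satisfies
$$1+\chi^2=\mathbb E\Big(1+\eta^2\sum_iq_i\xi_i\xi_i'\Big)^k\le\exp\Big(\frac{n\eta^2}M+\frac{n^2\eta^4}{2M}\Big).$$
Take $\eta^2=c_1\min\{1,\sqrt M/n\}$, with $c_1\le\sigma^2$ small enough that the total variation distance is at most $\kappa/4$. Put $\ell=\kappa\eta\sigma/2$. Under the mixture, coverage at $x$ is at most $P^k(|\widetilde C(x)|\ge\ell)+\kappa/2$. Integrating over $H$ and using validity gives
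$$\alpha'\ge\alpha'+\kappa-\mathbb P(|\widetilde C(X)|\ge\ell)-\kappa/2.\qquad∎$$

### C.2 Unknown Support

In this subsection $m$ is a free parameter, and $\nu$ and $\Phi$ are defined from it as in Section 3.1. Write $\Phi=\Phi(\nu)$ and $\Phi'=\Phi(\nu')$. Since $\Phi_j,\Phi'_j\le m$,
$$|\Phi_j-\Phi_j'|\le2^{j/2+1}\sqrt m\,\rho(\Phi,\Phi'),\qquad\rho(\Phi,\Phi')^2\le\sum_j|\Phi_j-\Phi_j'|.\tag{3}$$

**Lemma 4.** *Fix $\alpha',\kappa,t>0$. There are $c>0$ and $m_0$, depending only on these numbers and $\sigma$, with the following property. Let $m\ge m_0$. Suppose that a probability measure $\nu'$ and a number $\tau\in(0,1]$ satisfy*
$$\rho(\Phi,\Phi')\le t,\qquad\int_{[0,\tau]}e^{-\lambda}\,d\nu'>\alpha'+\kappa .$$
*If $\widetilde C$ uses $k\le cm$ samples and is valid at level $\alpha'$, then under some member of $[P]$,*
$$\mathbb P\left(|\widetilde C(X)|\ge c\min\Big\{1,\frac{1+\sqrt{\Phi_2}}{m\tau}\Big\}^{1/2}\right)\ge\frac{\kappa^2}4 .$$

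*Proof.* Replace $\nu'$ by its image under $\lambda\mapsto\max\{\lambda,\lambda_0\}$ for a sufficiently small $\lambda_0>0$. Both hypotheses still hold, with $t+1$ in place of $t$. Let $\epsilon\le1/4$ be a constant chosen below, and set
$$\theta(\lambda)=e^{-(1-\epsilon)\lambda},\qquad\eta^4=\sigma^4\min\Big\{1,\frac{\max\{m\tau,\Phi_2'\}}{(m\tau)^2}\Big\}.$$
If $m\tau\le1$, then $\eta=\sigma$. Otherwise we use $\sqrt{\Phi_2}\le\sqrt{\Phi_2'}+2(t+1)$. In either case,
$$\eta^2\ge c\min\{1,(1+\sqrt{\Phi_2})/(m\tau)\}.\tag{4}$$

**Step 1: two experiments.** Fix a nonatomic law $\Pi$ on $\mathbb R^d$. In the *null experiment*, place the atoms of $P_X$ at independent locations drawn from $\Pi$. Make the nonatomic part proportional to $\Pi$, and use the response law $\mathsf R$. This almost surely gives a member of $[P]$.

In the *alternative experiment*, start from the same distribution and modify it as follows.

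- Delete the nonatomic part.
- Delete each atom of mass $\lambda/m$ independently with probability $\theta(\lambda)$.
- Add atoms of masses $\lambda/m$, where the values $\lambda$ form a Poisson process with intensity $m\theta(\lambda)\lambda^{-1}\nu'(d\lambda)$. Draw their locations independently from $\Pi$.
- Give each new atom with $\lambda\le\tau$ the perturbed law, with its own independent uniform $\xi$. Give the other new atoms the law $\mathsf R$.

The result is a random finite measure. Denote its total mass by $Z$.

In either experiment, observe a Poisson process whose intensity is $\epsilon m$ times the constructed measure. Order the observations randomly and apply $\widetilde C$ to the first $k\le\epsilon m/2$. If there are fewer than $k$, return $[0,1]$. Given the measure, this procedure is valid for its normalization.

Group the observations into *clusters* with a common feature. In the null experiment, given their sizes, the clusters are independent. A cluster of size $j$ has law $\mathsf R_j=\Pi(dx)\,\mathsf R(dy\mid x)^{\otimes j}$.

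**Step 2: the experiments are close.** In the null experiment, mark the nonatomic part, and mark each atom independently with probability $\theta(\lambda)$. The unmarked clusters have the same law as the clusters from retained atoms in the alternative. Condition on these clusters and on the atoms that produced them.

Let $I_x$ indicate that atom $x$ produced no unmarked cluster, and let $\pi_x=\mathbb EI_x\ge e^{-\epsilon\lambda_x}$. Conditionally, atom $x$ produces a marked cluster of size $j$ with probability $I_xr_{xj}/\pi_x$, where
$$r_{xj}=e^{-\lambda_x}\frac{(\epsilon\lambda_x)^j}{j!},\qquad\frac{r_{xj}}{\pi_x}\le e^{-\lambda_x/2}\frac{(\epsilon\lambda_x)^j}{j!}\le(2\epsilon)^j .$$
These trials are independent. By Proposition 2, the marked clusters are within $C\epsilon$ in total variation of a Poisson process with intensities $\Lambda_j\mathsf R_j$, where
$$\Lambda_j=\sum_xI_xr_{xj}/\pi_x+\epsilon m\,\nu(\{0\})\mathbf 1\{j=1\}.$$
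We have $\mathbb E\Lambda_j=\epsilon^j\Phi_j$ and $\operatorname{Var}\Lambda_j\le(2\epsilon)^j\mathbb E\Lambda_j$. Therefore
$$\mathbb E\sum_j\big(\sqrt{\Lambda_j}-\sqrt{\epsilon^j\Phi_j}\big)^2\le4\epsilon.\tag{5}$$

In the alternative, the new clusters form a Poisson process independent of the retained clusters. Its intensities are $\epsilon^j(\Phi'_j+l_jh_j)\mathsf R_j$, where
$$l_j=m\int_{[0,\tau]}e^{-\lambda}\frac{\lambda^{j-1}}{j!}\,d\nu',\qquad h_j=\mathbb E_\xi\prod_{i=1}^j\big(1+\eta\xi g(x,y_i)\big)-1 .$$
Here $h_1=0$, and $\int h_j^2\,d\mathsf R_j=\mathbb E(1+\eta^2\xi\xi')^j-1\le2^j\eta^4$ for an independent copy $\xi'$. We claim that, for $j\ge2$,
$$\frac{l_j^2}{\Phi_j'}\le\frac{(m\tau)^2}{j!\max\{m\tau,\Phi'_2\}}.\tag{6}$$
Note that $l_j\le\Phi'_j$ and $j!\,l_j\le m\tau^{j-1}$. These bounds prove (6) when $\Phi'_2\le m\tau$. Otherwise, Hölder's inequality for the subprobability measure $e^{-\lambda}\nu'$ gives
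$$j!\,\Phi_j'\ge m(2\Phi'_2/m)^{j-1}\ge\Phi_2'\tau^{j-2},$$
and (6) follows again.

Poisson processes with intensities $u,v$ have Hellinger affinity $\exp(-\frac12\|\sqrt u-\sqrt v\|_2^2)$. Their total variation distance is thus at most $\|\sqrt u-\sqrt v\|_2$. By (5) and the triangle inequality, the distance between the data in the two experiments is at most
$$C\epsilon+2\sqrt\epsilon+\Big(\sum_j\epsilon^j\big(\sqrt{\Phi_j}-\sqrt{\Phi_j'}\big)^2\Big)^{1/2}+\Big(\eta^4\sum_{j\ge2}(2\epsilon)^j\frac{l_j^2}{\Phi_j'}\Big)^{1/2}.$$
The third term is at most $\sqrt{2\epsilon}\,(t+1)$. The fourth is at most $C\epsilon$, by (6) and the choice of $\eta$. Fix $\epsilon$ so that the sum is at most $\kappa/8$.

**Step 3: the total mass is close to one.** Expanding $e^{\epsilon\lambda}$ gives
$$\mathbb EZ-1=\int\theta\,d(\nu'-\nu)=\frac1m\sum_jj\epsilon^{j-1}(\Phi_j'-\Phi_j).$$
This is $O(m^{-1/2})$ by (3). Also $\operatorname{Var}Z\le m^{-1}\int\lambda\theta\,d(\nu+\nu')\le2/m$. Hence $\mathbb E|Z-1|\le\kappa/8$ for large $m$.

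**Step 4: the output must be long at unseen points.** Put $\ell=\kappa\eta\sigma/4$ and $A=\Pi\{x:|\widetilde C(x)|\ge\ell\}$. In the alternative, the unobserved perturbed atoms form a Poisson process independent of the data. Their expected total mass is $\int_{[0,\tau]}e^{-\lambda}d\nu'\in(\alpha'+\kappa,1]$. Let $W$ be the mass of those whose conditional mean is missed by $\widetilde C$. Then
$$\mathbb EW\ge\alpha'+\kappa-\mathbb E_{\rm alt}A-\kappa/8 .$$
Validity gives $\mathbb E[W/Z]\le\alpha'$, with $0/0=0$. Since $W\le Z$, we get $\mathbb EW\le\alpha'+\mathbb E|Z-1|$. Thus $\mathbb E_{\rm alt}A\ge3\kappa/4$, and Step 2 gives $\mathbb E_{\rm null}A\ge\kappa/2$.

In the null experiment, let $W_0$ be the mass of the unobserved atoms together with the nonatomic part. By (3),
$$\mathbb EW_0=\int e^{-\epsilon\lambda}d\nu\ge\frac{\Phi_1}m\ge\kappa-O(m^{-1/2}),\qquad\operatorname{Var}W_0\le\sum_xp(x)^2e^{-\epsilon mp(x)}\le\frac1{\epsilon m}.$$
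Given the data and the atoms that produced them, a test point from this unobserved mass has law $\Pi$. Hence
$$\mathbb P(|\widetilde C(X)|\ge\ell)\ge\mathbb E[W_0A]\ge\kappa^2/2-O(m^{-1/2}).$$
There are fewer than $k$ observations with probability $O(1/m)$. For large $m$, some placement of the atoms therefore gives probability at least $\kappa^2/4$ with exactly $k$ samples. Together with (4), this proves the lemma. ∎

## D Proof of Theorem 2

### D.1 Upper Bound

For $M\le\gamma m$, use Lemma 2(i). Otherwise put $K=M/(\gamma m)\ge1$ and
$$\phi(\lambda)=e^{-\lambda}\frac{\sin^2\sqrt{K\lambda}}{K\lambda},\qquad\phi(0)=1 .$$
Then $\max\{0,1-2K\lambda\}\le\phi(\lambda)\le\min\{1,1/(K\lambda)\}$. Summing over a set of at most $M$ atoms with mass at least $1-\alpha_0$ gives
$$\int\phi\,d\nu\le\alpha_0+\frac M{Km}=\alpha_0+\gamma .$$
The power series of $\sin^2$ shows that, for every probability measure $\nu'$,
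$$\int\phi\,d\nu'=\frac1m\sum_{j\ge1}a_j\Phi_j(\nu'),\qquad|a_j|=\frac{2^{2j-1}K^{j-1}j!}{(2j)!}\le\frac{2(4K)^{j-1}}{j!}.$$
Take $t=m^{1/4}$ and suppose that $\rho(\Phi,\Phi')\le2t$. By (3),
$$\Big|\int\phi\,d(\nu'-\nu)\Big|\le12\,m^{-1/4}e^{6K}.$$
This is at most $\gamma$ when $M\le c_0n\ln n$, with $c_0$ small and $n$ large. Since $\phi\ge1-\gamma$ on $[0,\gamma/(2K))$, that interval has $\nu'$-mass at most $\alpha_0+3\gamma=b$. Hence $\tau_t\ge\gamma/(2K)$. Lemma 2(ii) now gives
$$\mathbb E|\widehat C(X)|\le m^{-1/2}+C\sqrt K\,(\mathrm{err}+m^{-1/4}),$$
which proves (2). The upper bound in the third regime is trivial.

### D.2 Lower Bounds

Set $\alpha'=\alpha$ and $\kappa=(1-\alpha)/4$, so that $(1-\kappa)^2>\alpha+\kappa$. We apply Lemma 4 with $t=1$ and $m=\lceil n/c\rceil$, where $c$ is its constant.

**The case $M\le C_1n$, for any fixed $C_1$.** The uniform law on $M$ points has $M_{\alpha+\kappa}=\lceil3\kappa M\rceil$. Lemma 3 gives a lower bound of order $M^{1/4}n^{-1/2}$. For $n\le M\le C_1n$, this has the same order as $M^{1/2}n^{-3/4}$.

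**The case $C_1n\le M\le c_0n\ln n$.** Spread mass $\kappa$ uniformly on $m$ points and mass $1-\kappa$ uniformly on $M-m$ other points. Take $\nu'=\nu$ and $\tau=(1-\kappa)m/(M-m)$. For large $C_1$ we have $\tau\le\kappa$ and $\tau\asymp n/M$, so the hypotheses of Lemma 4 hold. Since $\Phi_2\ge m\kappa^2e^{-\kappa}/2$, the lemma gives a lower bound of order $M^{1/2}n^{-3/4}$.

**The case $M\ge C_0n\ln n$.** Put
$$J=\lceil\log_2(2m)\rceil,\qquad\lambda_+=\frac J{4e},\qquad\lambda_-=\frac{\zeta\lambda_+}{J^2},$$
where $\zeta\le1/4$ is a small constant. Let $x_0,\dots,x_J$ be the extremal points of the Chebyshev polynomial $T_J$, rescaled to $[\lambda_-,\lambda_+]$. Lagrange interpolation gives weights $c_i$ with $q(0)=\sum_ic_iq(x_i)$ for all $q$ of degree at most $J$. The weights sum to one and alternate in sign. Therefore
$$T:=\sum_i|c_i|=T_J\Big(\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\Big)\le\cosh(4\sqrt\zeta).$$
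Choose $\zeta$ so that $2/(1+T)\ge1-\kappa$. The probability measures
$$\nu_0=\frac2{1+T}\sum_{c_i>0}c_i\delta_{x_i},\qquad\nu_0'=\frac2{1+T}\Big(\delta_0+\sum_{c_i<0}|c_i|\delta_{x_i}\Big)$$
have equal moments through order $J$.

For each $i$, give $P_X$ exactly $\lceil(1-\kappa)m\nu_0(\{x_i\})/x_i\rceil$ atoms of mass $x_i/m$. Their total mass is at most $1-\kappa+(J+1)\lambda_+/m<1$. Put the remaining mass on one more atom. The number of atoms is at most $m/\lambda_-+J+2=O(n\ln n)$.

Since $\nu\ge(1-\kappa)\nu_0$, the measure $\nu'=\nu+(1-\kappa)(\nu_0'-\nu_0)$ is a probability measure. It satisfies $\nu'(\{0\})\ge(1-\kappa)^2$. Expanding $e^{-\lambda}$ and cancelling the matched moments gives
$$\sum_j|\Phi_j-\Phi_j'|\le m\sum_{i>J}\frac{(2\lambda_+)^i}{i!}\le m2^{-J}\le1 .$$
By (3), Lemma 4 applies with $\tau=1/m$ and gives a constant lower bound. ∎

## E Proof of Theorem 3

(a) Here $\Delta=0$. Write $M=M_{\alpha_0}(P)$. We may assume that $r_t(P)<1$. If $M\le\gamma m$, Lemma 2(i) bounds the expected length by $Cr_t(P)$.

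Otherwise $m^{-1/4}\le CM^{1/4}m^{-1/2}$. If $\tau_t=\gamma$, the last term of Lemma 2(ii) is at most $Cm^{-1/4}$. If $\tau_t<\gamma$, that term appears in $r_t(P)$. Hence $\mathbb E[|\widehat C(X)|\mathbf 1_{\mathcal E}]\le Cr_t(P)$, with $\mathbb P(\mathcal E^c)\le\beta/2$. In each case, Markov's inequality gives (a).

(b) Let $\kappa=\alpha_0-\alpha'$. It suffices to prove the bound for the larger of the two summands in $r_t(P)$, truncated at one. Lemma 3 handles the first summand. If $M$ is infinite, apply it with the integer $n^2$.

For the second summand, suppose that $\tau_t<\gamma$, and put $\tau=\min\{\gamma,\max\{2\tau_t,1/m\}\}>\tau_t$. By the definition of $\tau_t$, some $\nu'$ satisfies $\rho(\Phi,\Phi')\le2t$ and $\nu'([0,\tau))>b$. Then
$$\int_{[0,\tau]}e^{-\lambda}d\nu'>b-\gamma>\alpha'+\kappa .$$
Apply Lemma 4 with $2t$ in place of $t$, and use $m\tau\le\max\{2m\tau_t,1\}$. ∎

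## F Proof of Theorem 4

Put $u=m/M\to0$, so that $\lambda(X)=uV_n$. For each fixed $j$, we have $\Phi_j=O(mu^{j-1})$.

(a) Here $m=n/2$ and $mu^{2k}\to\infty$. Let $q$ attain $\Gamma_k$, and set $\phi(\lambda)=e^{-\lambda}q(\lambda/u)^2\ge0$. Then $\int\phi\,d\nu\to\Gamma_k<\alpha_0$. There are fixed coefficients $a_j$ such that, for every $\nu'$,
$$\int\phi\,d\nu'=\sum_{j=1}^{2k+1}a_j\frac{\Phi_j'}{mu^{j-1}} .$$
Fix $t\ge t_0$. If $\rho(\Phi,\Phi')\le2t$, then $|\Phi_j-\Phi'_j|=O(1+\sqrt{mu^{j-1}})$ for $j\le2k+1$. Hence $\int\phi\,d(\nu'-\nu)\to0$, uniformly over such $\nu'$.

For a small fixed $c$, we have $\phi\ge1-\gamma$ on $[0,cu]$. Thus $\nu'([0,cu))\le b$ for large $n$, and $\tau_t\ge cu$. Outside an event of probability $t^{-2}$, Lemma 2(ii) bounds the expected length by $C(mu)^{-1/4}=O(M^{1/4}n^{-1/2})$. Since $t$ is arbitrary, (a) follows.

(b) Choose $\omega\in(\alpha,\Gamma_{k-1})$. Take $m=\lceil n/c\rceil$, where $c$ is the constant of Lemma 4 for $\alpha'=\alpha$, $\kappa=(\omega-\alpha)/2$ and $t=1$. Then $mu^{2k}\to0$. Define
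$$s_j=\mathbb E[V_n^je^{-uV_n}]-\omega\mathbf 1\{j=0\},\qquad H_0=(s_{i+j})_{0\le i,j<k},\qquad H_1=(s_{i+j+1})_{0\le i,j<k}.$$
As quadratic forms on polynomials of degree less than $k$, these matrices converge to
$$\mathbb E\,q(V)^2-\omega q(0)^2\ \ \Big(\ge(1-\omega/\Gamma_{k-1})\,\mathbb E\,q(V)^2\Big)\qquad\text{and}\qquad\mathbb E[Vq(V)^2].$$
Both limits are positive definite, because $\Gamma_{k-1}>0$ forces $V$ to have at least $k$ support points.

For large $n$, Gaussian quadrature therefore gives a positive measure $\mathsf G_n$ on $k$ nodes with moments $s_0,\dots,s_{2k-1}$. The nodes are the eigenvalues of $H_0^{-1}H_1$, so they are positive and bounded.

Let $\nu''$ be the image of $e^{uv}(\omega\delta_0+\mathsf G_n)(dv)$ under $v\mapsto uv$. Then $\Phi_j(\nu'')=\Phi_j(\nu)$ for $j\le2k$. For both measures, $\sum_{j>2k}j\Phi_j=O(mu^{2k})$. Since $\sum_jj\Phi_j$ equals $m$ times the total mass, $\nu''$ has mass $1+O(u^{2k})$.

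Its normalization $\nu'$ thus satisfies $\sum_j|\Phi_j-\Phi_j'|=O(mu^{2k})\to0$ and $\nu'(\{0\})\to\omega>\alpha+\kappa$. By (3), Lemma 4 applies with $\tau=1/m$, which proves (b). ∎
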